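# Sharp Limits for Resampling Permutations in Regression with Stable Tails

Claude

*Autonomous unpublished manuscript*

LePage and Podgórski proposed to estimate the law of a regression contrast, given the order statistics of the errors, by permuting least squares residuals. We find exactly when this succeeds for designs with an intercept, $n$ rows and $d=o(n)$ columns. The errors are i.i.d. and continuous, with tails of order $x^{-\alpha}$, $0<\alpha<2$, and are symmetric if $\alpha=1$. The criterion is an $\ell_\alpha$ counterpart of their mean square identity. It shows that the method is consistent for the slope contrasts of all designs with leverages $O(d/n)$ if and only if $d=o(n^{\alpha/2})$, and for the slopes of all simple regressions if and only if $\alpha>1/2$. For $\alpha<1/2$ coverage can tend to zero although all leverages do so. We also treat the deletion of $k$ extreme observations, for bounded orthogonal designs of fixed dimension and symmetric densities with Pareto tails. In the range $k\to\infty$, $k=o(n^{\min(\alpha,1)})$, deletion by residuals preserves coverage if and only if $k=o(n^{2\alpha/(2+\alpha)})$. If the Fisher information is finite, the $k$ largest errors ($k\to\infty$, $k=o(n)$) can be located by some method if and only if $k=o(n^{(2+\alpha)/(2+2\alpha)})$.

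AMS subject classification: 62G09, 62J05.

Key words and phrases: permuted residuals, conditional distribution, infinite variance, leverage, trimming, lower bounds.

## 1. INTRODUCTION

Our subject is the linear model

$$Y=\mathbf X\beta+\varepsilon, \tag{1}$$

where $\mathbf X$ is a fixed $n\times d$ matrix of rank $d$ whose column space $V$ contains $\mathbf 1$. Let $H$ be the orthogonal projection onto $V$. Its diagonal entries are the *leverages*, and $\varepsilon^\perp=(I-H)Y$ is the vector of residuals. A *contrast* is a nonzero vector $v$ with $v\cdot\mathbf 1=0$. The estimation error of a least squares slope is $v\cdot\varepsilon$ for a contrast $v\in V$. The design and the contrast may change with $n$.

Let $\pi$ be a uniform random permutation of the coordinates, independent of $\varepsilon$, and put

$$F_1(x)=P(v\cdot\pi\varepsilon\le x\mid\varepsilon),\qquad F_2(x)=P(v\cdot\pi\varepsilon^\perp\le x\mid\varepsilon).$$

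For exchangeable errors, $F_1$ is the distribution function of $v\cdot\varepsilon$ given the order statistics of $\varepsilon$. LePage and Podgórski (1996) estimate it by $F_2$. We call the method *consistent* if

$$\Delta_n=\sup_x|F_2(x)-F_1(x)|\to0\quad\text{in probability}.$$

Their Proposition 1 says that the relative mean square distance between $v\cdot\pi\varepsilon$ and $v\cdot\pi\varepsilon^\perp$ has expectation $(d-1)/(n-1)$, whatever the tails. This suggests that $d/n\to0$ is all one needs. They point out two obstacles, however.

The *Scaling Problem* is that the standard deviation of $F_1$, their unit of measurement, may be far larger than its quantiles. They overcome it in two cases with $d$ fixed: errors attracted to a stable law of index $\alpha>1$, and, for any index, contrasts sampled from a fixed function of bounded variation. The *Rank Problem* arises when extreme observations are removed before resampling. The theory uses the ranks of the errors, whereas only residuals are observed.

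We determine how far these obstacles can be overcome when the tails are of order $x^{-\alpha}$. For the first we give a necessary and sufficient condition that applies to every contrast and every design with $d=o(n)$. For the second, in regular designs, we find the number of deletions at which coverage breaks down, and the number beyond which no procedure can identify the rows to be deleted.

*Illustration.* Take Cauchy errors, as in the simulations of LePage and Podgórski. Among designs with $3\le d=o(n)$ columns and leverages at most $h$, consistency is guaranteed exactly when $dh\to0$. Even with leverages of the smallest possible order, this allows only $o(\sqrt n)$ regressors. For a straight line with equally spaced abscissae, deleting a number of extreme residuals of order $n^{2/3}$ already lowers the limiting coverage. No method can reliably tell which rows carry the $n^{3/4}$ largest errors.

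With finite variance, Bickel and Freedman (1983) showed that $d/n\to0$ suffices for bootstrapping a contrast. Random limits of permutation laws for samples attracted to stable laws were obtained by LePage, Podgórski, and Ryznar (1997) and by Aue, Berkes, and Horváth (2008). Inference from such limits is studied by Cavaliere and Georgiev (2020), and Toulis (2019) gives sufficient conditions for residual randomization. We know of no earlier necessary and sufficient condition on the design under infinite variance. The exact tests of Lei and Bickel (2021) and of Wen, Wang, and Wang (2025) use other statistics and do not estimate $F_1$.

Our analysis of deletion rests on two known phenomena. A preliminary estimator persists in trimmed least squares (Ruppert and Carroll, 1980), and moderately trimmed sums are asymptotically normal (Csörgő, Horváth, and Mason, 1986). The threshold comes from the competition between them.

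## 2. MAIN RESULTS

Throughout, $0<\alpha<2$. In this section the errors satisfy the following condition.

**(A)** The $\varepsilon_i$ are i.i.d. with a fixed continuous distribution function, and $c_1x^{-\alpha}\le P(|\varepsilon_1|>x)\le c_2x^{-\alpha}$ for some $c_1,c_2>0$ and all large $x$. If $\alpha=1$, their law is symmetric.

This covers the stable laws with $\alpha\ne1$, the Cauchy law, and the Pareto errors of LePage and Podgórski (1996, Section 3). Write

$$\|z\|_\alpha=\Big(\sum_i|z_i|^\alpha\Big)^{1/\alpha},\qquad [v]_\alpha=\Big(\frac1n\sum_{i,j}|v_i-v_j|^\alpha\Big)^{1/\alpha}.$$

THEOREM 1. *Assume* (A) *and $d/n\to0$. For any sequence of designs and contrasts, the method is consistent if and only if*

$$\frac{\|H\pi v\|_\alpha}{[v]_\alpha}\to0\quad\text{in probability}. \tag{2}$$

All theorems are proved in Section 4. The substance of Theorem 1 is the necessity of (2). Since $H\pi v$ is computed from $\pi v$, it might cancel part of $\pi v$ and so leave the law unchanged without being small. We show that no vector from a subspace of dimension $o(n)$ can do this.

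Condition (2) involves the error law only through $\alpha$, and the ratio can be simulated before any response is observed. The computation behind Proposition 1 of LePage and Podgórski is

$$E\|H\pi v\|_2^2=\frac{d-1}{n-1}\|v\|_2^2. \tag{3}$$

As $[v]_2^2=2\|v\|_2^2$, condition (2) would be automatic for $\alpha=2$. For $\alpha<2$ the ratio $d/n$ has to be corrected as follows.

THEOREM 2. *There is an absolute constant $C_0$ with the following property. Assume* (A), *and let $d=d_n$ and $h=h_n$ satisfy $3\le d=o(n)$ and $C_0d/n\le h\le1$. The method is consistent for all sequences of designs with $d$ columns and leverages at most $h$, and all contrasts $v\in V$, if and only if*

$$\frac dn\,(nh)^{2/\alpha-1}\to0. \tag{4}$$

For $h\asymp d/n$, condition (4) reads $d=o(n^{\alpha/2})$. For $h=1$ it reads $d=o(n^{2-2/\alpha})$, which is impossible when $\alpha\le1$. Thus the range $\alpha>1$, in which LePage and Podgórski justify the method for all designs of fixed dimension, cannot be enlarged. Three columns and Cauchy errors already give a counterexample.

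With two columns the critical index is different.

THEOREM 3. *Assume* (A). *The method is consistent for the slope in every sequence of simple regressions ($d=2$) if and only if $\alpha>1/2$.*

For $\alpha<1/2$ the coverage can tend to zero; see Example 1 in Section 5.

*Remark 2.1.* The failures are not an artifact of the Kolmogorov distance. By (10) below, consistency is equivalent to convergence to zero in probability of the Lévy distance between the two laws after scaling by $[v]_\alpha$.

*Remark 2.2.* LePage and Podgórski (1996, Section 3) observe that their argument breaks down for $\alpha<1$ and a fixed contrast padded with zeros. Whether the method itself fails then depends on the design. If $V$ is spanned by $\mathbf 1$ and that contrast, then $H\pi v=0$ with probability tending to one, and the method is consistent for every $\alpha$.

## 3. REDUCED MODELS FOR ERRORS ATTRACTED TO STABLE LAWS

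The limitations on deletion are present in the most regular designs, so we now assume the following.

**(B)** The dimension $d\ge2$ is fixed, the entries $x_{ij}$ of $\mathbf X$ are uniformly bounded, the first column is $\mathbf 1$, $\mathbf X^T\mathbf X=nI$, and $n^{-1}\sum_i|x_{i2}|^\alpha$ converges. The errors are i.i.d. with a symmetric density $f$ satisfying $f(x)\sim(\alpha/2)x^{-\alpha-1}$ as $x\to\infty$.

The constant $\alpha/2$ only fixes the unit of measurement. Under (B), $n^{-1/\alpha}\sum_ix_{i2}\varepsilon_i$ converges in law to a nondegenerate symmetric $\alpha$-stable variable $W$.

Delete the rows with the $k$ largest and the $k$ smallest least squares residuals. Refit the remaining rows to obtain $\tilde\beta_2$. Let $K_s$ be the $s$-quantile of the law obtained by permuting the new residuals against the contrast for $\beta_2$ in the reduced model. This is Proposal 2 of LePage and Podgórski with residual ranks. Its interval of nominal level $1-p$, $0<p<1$, is

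$$[\tilde\beta_2-K_{1-p/2},\ \tilde\beta_2-K_{p/2}].$$

THEOREM 4. *Assume* (B), *$k\to\infty$, $k=o(n^{\min(\alpha,1)})$, and*

$$\lambda_n=(2k)^{1/2+1/\alpha}/n\to\lambda\in[0,\infty].$$

*Let $Z$ be standard normal and independent of $W$, with upper $p/2$-quantile $z_{p/2}$. The coverage probability of the interval converges to*

$$P\big(|Z+\lambda\sqrt{\alpha(2-\alpha)}\,W|\le z_{p/2}\big),$$

*interpreted as zero if $\lambda=\infty$. The limit equals $1-p$ if $k=o(n^{2\alpha/(2+\alpha)})$ and is smaller otherwise.*

One may instead try to recover the ranks of the errors themselves, as in Proposition 2 of LePage and Podgórski. The next result limits every such attempt, even when $f$ is known. Let $D(\varepsilon)$ be the set of rows carrying the $k$ largest errors.

THEOREM 5. *Assume* (B), *let $f$ have finite Fisher information for location, and let $k\to\infty$, $k=o(n)$. There are estimators $\hat D(Y)$ with*

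$$\inf_\beta P_\beta\big(\hat D(Y)=D(\varepsilon)\big)\to1$$

*if and only if $k=o(n^{(2+\alpha)/(2+2\alpha)})$.*

*Remark 3.1.* The exponents in Theorems 4 and 5 cross at $\alpha=2/\sqrt3$. For larger $\alpha$ there are values of $k$ for which deletion by residuals gives correct coverage although the extreme errors cannot be identified.

## 4. PROOFS

The letters $c,C$ denote positive constants which may depend on the error law and on the bounds in (B). Let $Q(F;s)$ be the largest mass that a law $F$ gives to a closed interval of length $s$. We use the same notation for random variables.

Let $u,u'$ be independent copies of $\pi v$, independent of $\varepsilon$, and put $y=u-u'$. Given $\varepsilon$, the laws of $u\cdot\varepsilon$ and $(u-Hu)\cdot\varepsilon$ are $F_1$ and $F_2$. Both $u$ and $Hu$ are orthogonal to $\mathbf 1$, so we may assume $E\varepsilon_1=0$ when $\alpha>1$.

LEMMA 1. *Under* (A), *the characteristic function $\phi$ of $\varepsilon_1$ satisfies $|1-\phi(s)|\le C|s|^\alpha$, and*

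$$E\varepsilon_1^2\mathbf 1\{|\varepsilon_1|\le x\}\ge cx^{2-\alpha}\qquad(x\ge x_0) \tag{5}$$

*for some $x_0\ge1$. There is a function $\omega$ with $\omega(0+)=0$ such that, for every $n$ and every $a\in\mathbb R^n$ with $\|a\|_\alpha=1$,*

$$P(|a\cdot\varepsilon|>x)\le Cx^{-\alpha},\qquad Q(a\cdot\varepsilon;s)\le\omega(s). \tag{6}$$

*Proof.* Up to a constant, $|1-\phi(s)|$ is at most the expectation of $\min(|s\varepsilon_1|,1)$, $\min(s^2\varepsilon_1^2,1)$ or $\min(s^2\varepsilon_1^2,|s\varepsilon_1|)$, according as $\alpha<1$, $\alpha=1$ or $\alpha>1$. Integrating the tail bound gives the first claim. For a small fixed $\eta$ and large $x$ we have $P(\eta x<|\varepsilon_1|\le x)\ge x^{-\alpha}$, which gives (5).

Since $|1-Ee^{isa\cdot\varepsilon}|\le\sum_j|1-\phi(sa_j)|\le C|s|^\alpha$, the truncation inequality gives the first part of (6).

Let $s\le1$. If some $|a_i|\ge\sqrt s$, then $Q(a\cdot\varepsilon;s)\le Q(\varepsilon_1;\sqrt s)$, which tends to zero with $s$ by continuity. Otherwise we use $1-Q(\varepsilon_1;x)\ge cx^{-\alpha}$ for $x\ge1$, which holds because an interval of mass above $1/2$ contains a median. The Kolmogorov–Rogozin inequality (Rogozin, 1961) then gives

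$$Q(a\cdot\varepsilon;s)\le Q(a\cdot\varepsilon;\sqrt s)\le C\Big(\sum_i\big(1-Q(a_i\varepsilon_i;\sqrt s)\big)\Big)^{-1/2}\le Cs^{\alpha/4}.\qquad\blacksquare$$

Until the end of the proof of Theorem 1 we normalize $[v]_\alpha=1$, so that $E|y_1|^\alpha=1/n$.

LEMMA 2. *We have $\|y\|_\alpha\to1$ in probability. For any intervals $I_n$, also $n^{-1}\#\{i:y_i\in I_n\}-P(y_1\in I_n)\to0$ in probability.*

*Proof.* Hoeffding's (1951) variance formula implies, for any numbers $a_{ij}$ and $r_i$,

$$\operatorname{Var}\sum_ia_{i\pi(i)}\le\frac1{n-1}\sum_{i,j}(a_{ij}-r_i-r_j)^2.$$

Taking $a_{ij}=\mathbf 1\{v_i-v_j\in I_n\}$ and $r_i=0$ proves the second claim.

By averaging over $j$, some $w=v-v_j\mathbf 1$ has $\|w\|_\alpha\le[v]_\alpha$. Take $a_{ij}=|w_i-w_j|^\alpha$ and $r_i=|w_i|^\alpha$. Subadditivity of $|x|^{\alpha/2}$ gives $|a_{ij}-r_i-r_j|\le2\sqrt{r_ir_j}$. Thus $\|y\|_\alpha^\alpha$ has mean one and variance at most $4/(n-1)$. ■

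We shall use one standard fact. If $U$ is a uniform random subset of $\{1,\dots,n\}$ of given size, then

$$E\sup_S\Big|\,|U\cap S|-\frac{|U||S|}n\Big|\le C\sqrt{dn}, \tag{7}$$

where $S$ ranges over the sets $\{i:z_i\in I\}$, with $z\in V$ and $I$ an interval, and their complements. Indeed, halfspaces have Vapnik–Chervonenkis (VC) dimension at most $d+1$, so the corresponding bound for sampling with replacement follows from van der Vaart and Wellner (1996, Theorems 2.6.4 and 2.14.1). It passes to sampling without replacement by Hoeffding's (1963, Theorem 4) convex comparison, whose proof applies to vector sums.

The bound (7) says nothing about sets of size below $\sqrt{dn}$, and small sets are where $y$ may carry its $\ell_\alpha$ mass. The next lemma reaches them by superposing many such sets.

LEMMA 3. *Let $0<\theta\le1$, let $A$ be a uniform random set of size $k\le\theta n/2$, and put*

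$$\Lambda(A)=\sup_{z\in V}\Big(\#\{i\in A:|z_i|\ge1\}-\theta\sum_{i=1}^n\min(z_i^2,1)\Big).$$

*Then $\Lambda(A)\ge0$ and $E\Lambda(A)\le Ck\theta^{-1}\sqrt{d/n}$.*

*Proof.* Taking $z=0$ shows $\Lambda(A)\ge0$. Assume $k\ge1$ and let $J=\lfloor\theta n/(2k)\rfloor\ge\theta n/(4k)$. Choose disjoint $k$-sets $A_1,\dots,A_J$ uniformly at random, and call their union $U$.

For arbitrary $z^1,\dots,z^J\in V$ and independent random signs $\xi_j$, put $z=\sum_j\xi_jz^j$ and $S=\{i:|z_i|\ge1\}$. Because $\max(|r+x|,|r-x|)\ge|x|$,

$$E_\xi|U\cap S|\ge\frac12\sum_j\#\{i\in A_j:|z_i^j|\ge1\}.$$

By Chebyshev's inequality,

$$E_\xi|S|\le\sum_i\min\Big(\sum_j(z_i^j)^2,1\Big)\le\sum_j\sum_i\min\big((z_i^j)^2,1\big).$$

Since $|U|/n\le\theta/2$, taking suprema over the $z^j$ gives

$$\sum_j\Lambda(A_j)\le2\sup_S\big(|U\cap S|-|U||S|/n\big).$$

By (7), $J\,E\Lambda(A)\le C\sqrt{dn}$. ■

For $M\ge1$ write $V_M=\{z\in V:\|z\|_\alpha\le M\}$.

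LEMMA 4. *If $d/n\to0$, then for fixed $M\ge1$ and $K\ge4$,*

$$\sup_{z\in V_M}\ \sum_{i:\,n|y_i|^\alpha>K}|y_iz_i|^{\alpha/2}\le CM^\alpha K^{-1/4}+o_P(1).$$

*Proof.* By Lemma 2 we may work on the event $\|y\|_\alpha^\alpha\le2$. Put $R=K^{1/(2\alpha)}$ and $\theta=4/K$. The indices with $|z_i/y_i|\notin[1/R,R]$ contribute at most $R^{-\alpha/2}(2+M^\alpha)$.

For $j\in\mathbb Z$ let

$$A_j=\{i:2^j<|y_i|\le2^{j+1},\ n|y_i|^\alpha>K\}.$$

The vector $y$ is exchangeable. Given its order statistics, each $A_j$ is therefore a uniform random set, of size at most $2n/K=\theta n/2$. Applying the definition of $\Lambda(A_j)$ to $R2^{-j}z$, we bound the contribution of the remaining indices by

$$CR^{\alpha/2}\sum_j2^{j\alpha}\#\{i\in A_j:|z_i|\ge2^j/R\}\le CR^{\alpha/2}\sum_j2^{j\alpha}\Big(\theta\sum_i\min(R^24^{-j}z_i^2,1)+\Lambda(A_j)\Big).$$

As $0<\alpha<2$, we have $\sum_j2^{j\alpha}\min(4^{-j}x^2,1)\le C|x|^\alpha$. The first part is thus at most $CR^{3\alpha/2}\theta M^\alpha\le CM^\alpha K^{-1/4}$. The second part does not involve $z$. By Lemma 3 and $\sum_j2^{j\alpha}|A_j|\le2$, its conditional expectation is at most $CR^{\alpha/2}\theta^{-1}\sqrt{d/n}\to0$. ■

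Fix $0<t\le1$, let $\psi(x)=1-E\cos(tx\varepsilon_1)$, and for nonrandom $z$ define

$$\Gamma(z)=\sum_iE\big[\psi(y_1-z_i)-\psi(y_1)\big].$$

LEMMA 5. *Assume* (A) *and $d/n\to0$. For fixed $M\ge1$ and $0<t\le1/(Mx_0)$,*

$$\sup_{z\in V_M}\Big|\sum_i\big[\psi(y_i-z_i)-\psi(y_i)\big]-\Gamma(z)\Big|\to0\quad\text{in probability}. \tag{8}$$

*Moreover, for $n\ge4$ and $z\in V_M$,*

$$\Gamma(z)\ge c\,t^\alpha\min(\|z\|_\alpha^2,1), \tag{9}$$

*where $c$ depends neither on $M$ nor on $t$.*

*Proof.* Since $2\psi(x)=E|1-e^{itx\varepsilon_1}|^2$, the function $\sqrt\psi$ is even and subadditive. By Lemma 1 it is at most $C|x|^{\alpha/2}$. Hence

$$B(a,b)=\psi(a-b)-\psi(a)-\psi(b)$$

satisfies $|B(a,b)|\le C|ab|^{\alpha/2}$. For the same reasons, the functions $B_n(a,b)=nB(n^{-1/\alpha}a,n^{-1/\alpha}b)$ are uniformly bounded and equicontinuous on compact sets.

The difference in (8) equals $\sum_i[B(y_i,z_i)-EB(y_1,z_i)]$. We split both terms according to three regions for the arguments $(a,b)$ of $B$.

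On the region $n|a|^\alpha>K$, Lemma 4 bounds the random sum. The expected sum is at most

$$C\sum_i|z_i|^{\alpha/2}\;E|y_1|^{\alpha/2}\mathbf 1\{n|y_1|^\alpha>K\}\le C\sqrt{nM^\alpha}\,(nK)^{-1/2}.$$

On the region $n|a|^\alpha\le K$, $n|b|^\alpha>K^2$, we have $|ab|^{\alpha/2}\le K^{-1/2}|b|^\alpha$. Both sums are then at most $CM^\alpha K^{-1/2}$.

The remaining region is a fixed compact rectangle after rescaling. There we approximate $B_n$, to any prescribed accuracy, by a function constant on the cells of a finite grid that does not depend on $n$. The difference becomes a linear combination, with bounded coefficients, of finitely many terms

$$n^{-1}\big[\#\{i:y_i\in I_n,\ z_i\in I_n'\}-P(y_1\in I_n)\,\#\{i:z_i\in I_n'\}\big],$$

with intervals $I_n,I_n'$. Each tends to zero in probability uniformly in $z\in V$, by Lemma 2 and by (7) with $U=\{i:y_i\in I_n\}$. Letting $K\to\infty$ proves (8).

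The characteristic function of $y_1$ is $\chi(s)=|n^{-1}\sum_je^{isv_j}|^2\ge0$, and so

$$\Gamma(z)=\sum_iE\big[\chi(t\varepsilon_1)\,(1-\cos tz_i\varepsilon_1)\big].$$

Also $1-\chi(s)\le2|s|^\alpha E|y_1|^\alpha=2|s|^\alpha/n$. Put $s_i=\min((n/4)^{1/\alpha},1/|z_i|)\ge1/M$. On the event $|t\varepsilon_1|\le s_i$ the $i$th integrand is at least $t^2z_i^2\varepsilon_1^2/6$. With $\zeta_i=n|z_i|^\alpha$, inequality (5) gives

$$\Gamma(z)\ge ct^\alpha\sum_iz_i^2s_i^{2-\alpha}\ge\frac{ct^\alpha}n\sum_i\min(\zeta_i,\zeta_i^{2/\alpha}).$$

Let $\delta=\min(\|z\|_\alpha^\alpha,1)$. The indices with $\zeta_i\ge\delta/2$ contribute at least $\delta/2$ to $n^{-1}\sum_i\zeta_i$. The right side is therefore at least $ct^\alpha(\delta/2)^{2/\alpha}$, which is (9). ■

*Proof of Theorem 1.* Two independent draws from $F_1$ fall in a given interval with probability equal to the square of its mass. So by Lemmas 1 and 2,

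$$EQ(F_1;s)^2\le P(|y\cdot\varepsilon|\le s)\le\omega(4s)+o(1). \tag{10}$$

Furthermore,

$$\Delta_n\le Q(F_1;s)+P(|Hu\cdot\varepsilon|>s\mid\varepsilon). \tag{11}$$

If (2) holds, then $Hu\cdot\varepsilon\to0$ in probability by (6). Letting $n\to\infty$ and then $s\to0$ proves consistency.

Conversely, suppose $E\Delta_n\to0$, and put $z=Hu$. Given $\varepsilon$, the laws of $(y-z)\cdot\varepsilon$ and $y\cdot\varepsilon$ are obtained by convolving $F_2$ and $F_1$ with the law of $-u'\cdot\varepsilon$. Their unconditional distribution functions therefore differ by at most $E\Delta_n$.

The sequence $y\cdot\varepsilon$ is tight, hence so is $(y-z)\cdot\varepsilon$. By the second part of (6), $\|y-z\|_\alpha$ is tight, and then so is $\|z\|_\alpha$. It also follows that, for each fixed $t$, the variable

$$G_n=E\big[\cos(ty\cdot\varepsilon)-\cos(t(y-z)\cdot\varepsilon)\mid u,u'\big]$$

satisfies $EG_n\to0$.

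For complex numbers $\phi_j$ in the unit disc, $|1-\prod\phi_j-\sum(1-\phi_j)|\le(\sum|1-\phi_j|)^2$. By Lemma 1, every nonrandom vector $a$ thus satisfies

$$\Big|1-E\cos(ta\cdot\varepsilon)-\sum_i\psi(a_i)\Big|\le Ct^{2\alpha}\|a\|_\alpha^{2\alpha},\qquad 1-E\cos(ta\cdot\varepsilon)\le Ct^\alpha\|a\|_\alpha^\alpha.$$

Fix $M\ge1$ and $t\le1/(Mx_0)$, and discard the event $\|y\|_\alpha^\alpha>2$, whose probability tends to zero. When $\|z\|_\alpha>M$, the second inequality gives $G_n\ge-Ct^\alpha$. When $\|z\|_\alpha\le M$, the first inequality and Lemma 5 give

$$G_n\ge ct^\alpha\min(\|z\|_\alpha^2,1)-C_Mt^{2\alpha}-o_P(1).$$

The uniformity in (8) is what allows $z$ to depend on $y$ here. Since $|G_n|\le2$, we may take expectations and obtain

$$\limsup_nE\min(\|z\|_\alpha^2,1)\le C\limsup_nP(\|z\|_\alpha>M)+C_Mt^\alpha.$$

Letting $t\to0$ and then $M\to\infty$ proves (2). ■

*Proof of Theorem 2.* Now normalize $\|v\|_2=1$. If $v\in V$, then $|v_i|\le\sqrt h$, and so

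$$[v]_\alpha^\alpha\ge(2\sqrt h)^{\alpha-2}\,n^{-1}\sum_{i,j}(v_i-v_j)^2=2(2\sqrt h)^{\alpha-2}.$$

Together with (3) and $\|z\|_\alpha\le n^{1/\alpha-1/2}\|z\|_2$, this bounds the mean square of the ratio in (2) by $C(d/n)(nh)^{2/\alpha-1}$. Sufficiency follows.

For necessity we use a subspace on which the $\ell_1$ and $\ell_2$ norms are comparable. That sign matrices produce such subspaces is known (see Litvak *et al.*, 2005), and for $d=o(n)$ the argument is short.

Let $N=\lfloor n/4\rfloor$, and let $\Xi$ be an $N\times(d-2)$ matrix of independent signs. Its expected operator norm is at most $C\sqrt n$. For unit vectors $b$, Khintchine's inequality gives $E\|\Xi b\|_1\ge N/\sqrt2$. Symmetrization and contraction give

$$E\sup_{\|b\|_2=1}\big|\,\|\Xi b\|_1-E\|\Xi b\|_1\big|\le4\sqrt{Nd}=o(n).$$

For large $n$ we can therefore fix a realization with

$$\|\Xi b\|_1\ge cn\|b\|_2,\qquad\|\Xi b\|_2\le C\sqrt n\|b\|_2\qquad\text{for all }b, \tag{12}$$

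where the constants are absolute.

Form the $n$-row matrix $\mathbf X_0$ by stacking $\Xi$, $-\Xi$ and zero rows, and let $H_0$ project onto its column space. By (12) the eigenvalues of $\mathbf X_0^T\mathbf X_0$ are of order $n$, so the diagonal entries of $H_0$ are at most $Cd/n$. Every $z$ in this column space has $\|z\|_1\ge c\sqrt n\|z\|_2$. By the Paley–Zygmund inequality, at least $cn$ of its coordinates have modulus at least $c\|z\|_2/\sqrt n$. Hence

$$\|z\|_\alpha\ge cn^{1/\alpha-1/2}\|z\|_2. \tag{13}$$

Put $k=\lceil1/h\rceil$. Let $v$ have $k$ entries $(2k)^{-1/2}$ and $k$ entries $-(2k)^{-1/2}$, all in zero rows of $\mathbf X_0$, and let it vanish elsewhere. If $C_0$ is large enough there is room for this, and the design $(\mathbf 1,v,\mathbf X_0)$ has leverages at most $h$. The three blocks are orthogonal, so $v$ is the contrast for the second coefficient. Also $[v]_\alpha\le C\|v\|_\alpha\le Ch^{1/2-1/\alpha}$.

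The two terms of $Hu=(u\cdot v)v+H_0u$ have disjoint supports. By (13),

$$\|Hu\|_\alpha\ge\|H_0u\|_\alpha\ge cn^{1/\alpha-1}\|\mathbf X_0^Tu\|_2.$$

For a column $x$ of $\mathbf X_0$ we have $E(x\cdot u)^2=2N/(n-1)\ge c$. The variable $\sqrt{2k}\,x\cdot u$ is a difference of two sums of $k$ draws without replacement from a centered population bounded by one. Hoeffding's comparison gives $E(x\cdot u)^4\le C$. Thus $E\|\mathbf X_0^Tu\|_2^2\ge cd$ and $E\|\mathbf X_0^Tu\|_2^4\le Cd^2$. By the Paley–Zygmund inequality, with probability at least $c$,

$$\|Hu\|_\alpha^2/[v]_\alpha^2\ge c\,(d/n)(nh)^{2/\alpha-1}.$$

If (4) fails then so does (2), and Theorem 1 applies. ■

*Proof of Theorem 3.* With $\|v\|_2=1$ we have $Hu=\rho v$, where $\rho=u\cdot v$ and $E\rho^2=1/(n-1)$. As in Lemma 2, choose $w=v-v_j\mathbf 1$ with $\|w\|_\alpha\le[v]_\alpha$. Then $v=w-\bar w\mathbf 1$, and

$$\|v\|_\alpha\le C\big(\|w\|_\alpha+n^{1/\alpha-1}\|w\|_1\big).$$

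For $\alpha\ge1$ the right side is at most $C[v]_\alpha$, and (2) follows.

For $1/2<\alpha<1$ put $\gamma=1/\alpha-1\in(0,1)$ and $\kappa=\|w\|_1^2/\|w\|_2^2\in[1,n]$. Hölder's inequality gives $\|w\|_\alpha\ge\kappa^\gamma\|w\|_1$, so

$$\|v\|_\alpha\le C(n/\kappa)^\gamma[v]_\alpha.$$

Since $\rho=\pi w\cdot w-n\bar w^2$, we have $E|\rho|\le2\|w\|_1^2/n$. If $\kappa\le n/2$, then $1=\|w\|_2^2-n\bar w^2\ge\|w\|_2^2/2$, whence $E|\rho|\le4\kappa/n$. For $\kappa>n/2$ this bound is trivial. Interpolating between it and $E|\rho|\le(n-1)^{-1/2}$ gives

$$E\|Hu\|_\alpha/[v]_\alpha\le C(n/\kappa)^\gamma(4\kappa/n)^\gamma(n-1)^{-(1-\gamma)/2}\to0.$$

For $\alpha\le1/2$ take the covariate $e_1=(1,0,\dots,0)$. Its slope contrast is proportional to $v=e_1-\mathbf 1/n$. With probability $1-1/n$ we have $Hu=-v/(n-1)$. Since $\|v\|_\alpha\ge(n-1)^{1/\alpha}/n$ and $[v]_\alpha^\alpha\le2$, the ratio in (2) is then at least $cn^{1/\alpha-2}\ge c$. ■

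*Proof of Theorem 4.* Write the rows of $\mathbf X$ as $(1,g_i)$, so that $\sum g_i=0$ and $\sum g_ig_i^T=nI$. Put

$$\tau=\Big(\frac n{2k}\Big)^{1/\alpha},\qquad\sigma^2=nE\varepsilon_1^2\mathbf 1\{|\varepsilon_1|\le\tau\}\sim\frac{2\alpha}{2-\alpha}k\tau^2,\qquad r=\sigma+kn^{1/\alpha-1}.$$

The assumptions on $k$ give $n^{1/\alpha-1}=o(\tau)$, $r=o(k\tau)$ and $r/\sigma\asymp1+\lambda_n$. By (6), the error $b=n^{-1}\sum g_i\varepsilon_i$ of the initial slopes is $O_P(n^{1/\alpha-1})$.

The residuals have the same ranks as the numbers $\varepsilon_i-g_i\cdot b$, which for large $n$ are almost surely distinct. The $(k+1)$th largest and smallest errors are $\pm\tau(1+o_P(1))$. So the retained rows form a set

$$\mathcal I=\{i:-q_-\le\varepsilon_i-g_i\cdot b\le q_+\},\qquad q_\pm=\tau(1+o_P(1)).$$

Choose $\eta_n\to0$ so slowly that, with probability tending to one,

$$|q_\pm-\tau|+\max_i|g_i\cdot b|\le\eta_n\tau. \tag{14}$$

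For the moment regard $(q_-,q_+,b)$ as a nonrandom parameter subject to (14). The variable $J_i=\mathbf 1\{i\in\mathcal I\}-\mathbf 1\{|\varepsilon_i|\le\tau\}$ vanishes unless $\big||\varepsilon_i|-\tau\big|\le\eta_n\tau$. The number $N$ of errors in this strip has $EN=o(k)$. Slabs in $\mathbb R^d$ form a VC class, so symmetrization and the maximal inequality for such classes give

$$E\sup_{q_\pm,\,b}\Big|\sum_i\big(a_iJ_i-Ea_iJ_i\big)\Big|\le CE\sqrt N=o(\sqrt k) \tag{15}$$

for any functions $a_i$ of $\varepsilon_i$ that are uniformly bounded on the strip. We use this with $a_i=g_i\varepsilon_i/\tau$, $\varepsilon_i/\tau$ and $g_i$.

To compute the means, let $\mu(x)=\int_0^xsf(s)\,ds$. Uniformly for $|x-\tau|\le\eta_n\tau$ we have $\mu'(x)\sim\alpha k/n$. Consequently

$$E\varepsilon_i\mathbf 1\{i\in\mathcal I\}=\mu(q_++g_i\cdot b)-\mu(q_--g_i\cdot b)=\mu(q_+)-\mu(q_-)+(2\alpha+o(1))\frac kn\,g_i\cdot b.$$

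Here $\mu(q_+)-\mu(q_-)=o(k\tau/n)$ does not depend on $i$. Similarly, $P(i\in\mathcal I)$ is a number not depending on $i$ plus $O(k\|b\|_2/(n\tau))$.

Return to the random parameter, as (15) permits, and put $S=\sum_ig_i\varepsilon_i\mathbf 1\{|\varepsilon_i|\le\tau\}=O_P(\sigma)$. Using $\sum g_i=0$, we obtain

$$\sum_{\mathcal I}g_i\varepsilon_i=S+2\alpha kb+o_P(r),\qquad\sum_{\mathcal I}\varepsilon_i=o_P(k\tau),\qquad\sum_{\mathcal I}g_i=O_P(r/\tau).$$

Also $\sum_{\mathcal I}g_ig_i^T=n(I+o(1))$. The correction for the intercept, $|\mathcal I|^{-1}\sum_{\mathcal I}g_i\sum_{\mathcal I}\varepsilon_i$, is $o_P(r)$. The error of the refitted slopes is therefore $(S+2\alpha kb+o_P(r))/n$. In particular,

$$\frac{n(\tilde\beta_2-\beta_2)}\sigma=Z_n+\lambda_n\sqrt{\alpha(2-\alpha)}\,W_n+o_P(1+\lambda_n), \tag{16}$$

where

$$Z_n=\sigma^{-1}\sum_ix_{i2}\varepsilon_i\mathbf 1\{|\varepsilon_i|\le\tau\},\qquad W_n=n^{-1/\alpha}\sum_ix_{i2}\varepsilon_i.$$

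As $\sigma=o(n^{1/\alpha})$, the variable $W_n$ is determined up to $o_P(1)$ by the positions and values of the $O_P(k)$ errors exceeding $\tau$ in modulus. Given these, $Z_n$ is asymptotically standard normal by Lindeberg's theorem, since $\tau=o(\sigma)$. Hence $(Z_n,W_n)$ converges in law to the independent pair $(Z,W)$.

It remains to find the resampling quantiles. The sum $\sum_i\varepsilon_i^2\mathbf 1\{|\varepsilon_i|\le\tau\}$ has mean $\sigma^2$ and variance at most $\tau^2\sigma^2$, and the strip contributes $o_P(k\tau^2)$. Thus $\sum_{\mathcal I}\varepsilon_i^2=\sigma^2(1+o_P(1))$. By the estimates above, the projection of the retained errors onto the reduced design has coordinates uniformly $o_P(k\tau/n)$, and hence norm $o_P(\sigma)$. The vector $e$ of new residuals therefore satisfies

$$\|e\|_2=\sigma(1+o_P(1)),\qquad\|e\|_\infty=O_P(\tau).$$

The contrast $v$ for $\beta_2$ in the reduced model has $\|v\|_2^2\sim1/n$ and $\|v\|_\infty=O(1/n)$. By Bolthausen (1984), the standardized law of $v\cdot\pi e$ is within Kolmogorov distance

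$$C\sqrt n\,\frac{\|v\|_\infty\|e\|_\infty}{\|v\|_2\|e\|_2}=o_P(1)$$

of the standard normal law. The variance of $v\cdot\pi e$ is $\|v\|_2^2\|e\|_2^2/(n-2k-1)=(1+o_P(1))\sigma^2/n^2$. So $nK_{1-p/2}/\sigma\to z_{p/2}$ and $nK_{p/2}/\sigma\to-z_{p/2}$ in probability.

With (16) this gives the limit, including the case $\lambda=\infty$, because $W\ne0$ almost surely. Finally, $P(|Z+x|\le z_{p/2})<1-p$ for every $x\ne0$. ■

*Proof of Theorem 5.* Keep $\tau$ as above, and let $\delta_n$ be the gap between the $k$th and $(k+1)$th largest errors. Both are $\tau(1+o_P(1))$. The integral of the hazard rate of $f$ over this gap is exponential with mean $1/k$, and the hazard rate at $x$ is asymptotic to $\alpha/x$. Hence $\alpha k\delta_n/\tau$ converges in law to a standard exponential variable. The condition of the theorem is equivalent to $n^{-1/2}=o(\tau/k)$.

Suppose it holds. The $M$-estimator with score $\arctan$ is regression equivariant and has error $O_P(n^{-1/2})$ (Huber, 1973). Its residuals differ from the errors uniformly by $O_P(n^{-1/2})=o_P(\delta_n)$. The $k$ largest of them thus identify $D(\varepsilon)$ with probability tending to one, uniformly in $\beta$.

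Otherwise $\tau/k\le Cn^{-1/2}$ along a subsequence. Let $\beta'$ be obtained from $\beta$ by adding $n^{-1/2}$ to $\beta_2$. The laws $P_\beta$ and $P_{\beta'}$ are mutually contiguous (Hájek and Šidák, 1967, Chapter VI). A successful estimator would therefore equal both $D(Y-\mathbf X\beta)$ and $D(Y-\mathbf X\beta')$ with $P_\beta$-probability tending to one.

The rows $i,j$ of the $k$th and $(k+1)$th largest errors form a uniform random pair, independent of $\delta_n$. The difference $x_{i2}-x_{j2}$ is symmetric and bounded, with second moment at least $2$. So it is at least $1$ with probability bounded away from zero. Along the subsequence, $P(\delta_n<n^{-1/2})$ is also bounded away from zero. When both events occur, row $j$ is ahead of row $i$ in $Y-\mathbf X\beta'$, and the two sets differ. This is a contradiction. ■

## 5. EXAMPLES

The first example shows that, below the critical index of Theorem 3, the intervals can almost always miss the slope, even though no observation has appreciable leverage.

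EXAMPLE 1. Assume (A) with $\alpha<1/2$. Choose $0<\eta<1/4$ with

$$(1/\alpha-1)(1/2-\eta)>1/2+2\eta,$$

and put $a=\lfloor n^{1/2-2\eta}\rfloor$ and $m=\lfloor n^{1/2+\eta}\rfloor$. Let the covariate $w$ equal $-1/a$ on a set $A$ of $a$ rows, $2/m$ on a disjoint set $B$ of $m$ rows, and zero elsewhere. The slope contrast is proportional to $v=w-\mathbf 1/n$. We have $\|v\|_2^2\sim1/a$, and the largest leverage is asymptotic to $1/a\to0$.

Since $am/n\to0$, with probability tending to one $\pi A$ misses $A\cup B$ and $\pi B$ misses $A$. Since $m^2/n\to\infty$, we have $|B\cap\pi B|=(1+o_P(1))m^2/n$. Hence

$$\rho=\frac{\pi v\cdot v}{\|v\|_2^2}=\frac{\pi w\cdot w-1/n}{\|v\|_2^2}=(3+o_P(1))\frac an.$$

With $T=v\cdot\varepsilon$, a draw from $F_2$ is

$$T^*=\pi v\cdot\varepsilon-\rho T=(1-\rho)T+(\pi w-w)\cdot\varepsilon.$$

By (6), $w\cdot\varepsilon$ and $\pi w\cdot\varepsilon$ are $O_P(m^{1/\alpha-1})$. Also by (6), $|\bar\varepsilon|$ has exact order $n^{1/\alpha-1}$ in probability, and then so does $|T|=|w\cdot\varepsilon-\bar\varepsilon|$. The choice of $\eta$ makes $m^{1/\alpha-1}=o((a/n)n^{1/\alpha-1})$. Therefore

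$$P(0<T^*/T<1)\to1.$$

Thus almost all the resampled values lie strictly between zero and the actual estimation error. At every fixed level, both the equal-tailed interval and the symmetric interval based on $|T^*|$ have coverage tending to zero.

The second example goes beyond condition (A). For the balanced two-sample design of LePage and Podgórski (1996, Section 5), the method tolerates tails far heavier than any stable law, and breaks down at $\exp(-\sqrt{\log x})$.

EXAMPLE 2. Let $n$ be even, let $v$ have $n/2$ entries equal to $1$ and $n/2$ equal to $-1$, and let $V$ be spanned by $\mathbf 1$ and $v$. Let the errors be i.i.d. and symmetric with

$$P(|\varepsilon_1|>x)=\exp\{-(\log x)^\gamma\},\qquad x\ge1,\quad0<\gamma<1.$$

We claim that the method is consistent if and only if $\gamma>1/2$.

Let $M_1>M_2>\cdots$ be the ordered $|\varepsilon_i|$. The numbers $L_j=(\log M_j)^\gamma$ are the upper order statistics of a standard exponential sample. For fixed $j$, therefore,

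$$\log(M_1/M_j)=(1+o_P(1))\,\gamma^{-1}(\log n)^{1/\gamma-1}(L_1-L_j), \tag{17}$$

and the law of $L_1-L_j$ does not depend on $n$. A draw from $F_2$ is $u\cdot\varepsilon-\rho T$, where $T=v\cdot\varepsilon$ and $\rho=u\cdot v/n=O_P(n^{-1/2})$. The tail is slowly varying, so $\sum_i|\varepsilon_i|/M_1\to1$ in probability (Darling, 1952).

Let $\gamma>1/2$. By (17), $\rho T=o_P(M_j)$ for every fixed $j$. Among the rows of the $j$ largest $|\varepsilon_i|$, the number with $|y_i|=2$ is asymptotically binomial with parameters $j$ and $1/2$. The Littlewood–Offord inequality (Erdős, 1945), applied to the signs of the errors, gives

$$EQ(F_1;M_j)^2\le P(|y\cdot\varepsilon|\le M_j)\le Cj^{-1/2}+o(1).$$

Use (11) with $s=M_j$ and let $j\to\infty$ to obtain consistency.

Let $\gamma\le1/2$. Since $L_1-L_2$ is standard exponential, (17) shows that $M_2\le M_1/n^3$ with probability bounded away from zero. On that event $F_1$ gives mass $1/2$ to the interval of radius $M_1/n^2$ about $M_1$. For large $n$, the variable $u\cdot\varepsilon-\rho T$ lies outside this interval whenever $1/n\le|\rho|\le1/2$, and this has probability tending to one. Hence $\Delta_n\ge1/4-o(1)$ on that event, and the method is inconsistent.
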